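# The Development of Resource Pools When Demand and Discount Rates Vary

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A resource must be supplied from several pools. The cost of the next unit from a pool depends, perhaps randomly, on the past use of that pool. Demand and the rate of interest follow known paths. In what order should the pools be tapped?

When both paths are constant, the answer is classical. Weitzman [15] showed, for arbitrary known costs, that one should always use the pool with the lowest implicit cost. The theorem of Gittins and Jones [5] gives the same answer for Markovian costs. Weitzman remarked that nothing comparable seemed available once demand or the discount rate varies. An exact rule of equal simplicity should not be expected, because the problem is then strongly NP-hard [7].

This paper shows that a modified rule works with a bounded loss, for independent Markovian pools with nonnegative costs. If the discount rate per unit extracted never falls, the rule costs at most twice the optimum. Its guarantee improves to exact optimality as the rate becomes constant, so the classical theorem is a special case. For *arbitrary* paths, a randomized version costs at most $2e$ times the optimum. When costs are known and total demand is finite, any fixed relative accuracy can be reached in polynomial time. Under a complexity hypothesis stated below, this last result does not extend to uncertain costs.

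The closest work on uncertain costs treats items that are tested once [2], or chains that count only after reaching a terminal state [6]. Constant factors are also known for maximizing rewards over a finite horizon [9], but these do not transfer to costs. I know of no earlier constant-factor guarantee for the cost of general Markovian pools under arbitrary discounting.

With known costs and time reversed, the problem contains single-machine scheduling of chains of jobs to minimize $\sum_j a_jf(C_j)$. Here $C_j$ is a completion time and $f$ is nondecreasing. Constant factors for such problems appear in [3, 12], and Megow and Verschae [11] give an approximation scheme when every chain is a single job.

## THE MODEL

There are $n$ pools. After $m$ units have been taken from pool $i$, it is in an observed state $X_i(m)$. That state determines the cost
$$F_i(m)\in[0,\infty]$$
of its next unit. The sequences $X_i(0),X_i(1),\dots$ are independent Markov chains on countable state spaces. A pool changes only when it is used. The case of *known costs*, studied in [15], is $X_i(m)=m$.

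Number the units demanded by $t=0,1,\dots$ in order of consumption, and let $N\le\infty$ be their total. Let $w_t$ be the discount factor from the date on which unit $t$ is consumed back to date zero. Assume only that
$$1=w_0\ge w_1\ge\cdots,\qquad w_t\to0, \tag{1}$$
with $w_t>0$ exactly for $t<N$. Demand and interest enter the problem through these weights alone. It is convenient to call $t$ "time."

At each time $t<N$, a policy chooses a pool on the basis of what it has observed and pays the cost $c_t$ of that pool's next unit. The least attainable cost is
$$V=\inf E\sum_{t<N}w_tc_t, \tag{2}$$
which is assumed finite. Write $m_i(t)$ for the amount taken from pool $i$ before time $t$. The classical model has $w_t=\alpha^t$.

## NONDECREASING DISCOUNT RATES: A SPECIAL CASE

Suppose first that, for $t<N$,
$$w_{t+1}/w_t\ \text{ is nonincreasing and lies in }[\beta,\alpha], \tag{3}$$
where $0\le\beta\le\alpha\le1$, $\alpha>0$ and $\beta<1$. This holds when a continuous flow of demand is constant or falling and the interest rate is constant or rising. A terminal date is allowed, in which case $\beta=0$.

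Put $v_t=w_t/\alpha^t$. This sequence is nonincreasing and log-concave, and $\sum_t\alpha^tv_t<\infty$.

The rule keeps a system of accounting prices. At time $s$ it chooses a number $y_s\ge0$ and offers every pool the additional amounts $y_sv_s,\ y_sv_{s+1},\dots$ for its successive future units. After time $t$, the price of unit $m$ of pool $i$ is therefore
$$p_i^t(m)=\sum_{s\le t:\ m_i(s)\le m}y_s\,v_{s+m-m_i(s)},\qquad p_i^{-1}=0. \tag{4}$$
With $m=m_i(t)$, define the *net implicit cost*
$$\Phi_i(t)=\inf_{\tau\ge1}\ \frac{E\sum_{j<\tau}\alpha^j\,[F_i(m+j)-p_i^{t-1}(m+j)]}{E\sum_{j<\tau}\alpha^jv_{t+j}}. \tag{5}$$
Here $\tau$ ranges over the stopping times of pool $i$ alone, started from its present state, with prices held fixed.

The *price rule* uses a pool $i^*$ with the lowest net implicit cost, breaking ties in a fixed order, and sets the new offer accordingly:
$$\Phi_{i^*}(t)=\min_i\Phi_i(t),\qquad y_t=\max\{0,\Phi_{i^*}(t)\}. \tag{6}$$
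(Since $V<\infty$, almost surely some pool has a finite next cost at every $t<N$. Hence the minimum is finite.)

**Theorem 1.** *Under (1) and (3), the expected cost of the price rule is at most $\rho V$, where*
$$\rho=\frac{(1+\alpha)(\alpha-\beta^2)}{\alpha(1-\beta^2)}\le1+\alpha\le2. \tag{7}$$

If $w_t=\alpha^t$, then $v_t=1$ and all remaining units carry the same price. Expression (5) is then the classical implicit cost less a common constant. Taking $\beta=\alpha$ gives $\rho=1$, which recovers the optimality of the rule of [5, 15] for nonnegative costs. More generally, if the discount rate per unit rises from $a$ to $b$, both small, then $\rho$ is approximately $2-a/b$.

The bound 2 is sharp for this rule. Take $N\ge2$ undiscounted units and two pools, each charging only for its first unit. One holds $N-1$ units and charges slightly less than $N-1$. The other holds $N$ units and charges $N$. The rule opens both, while $V=N$.

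With finitely many states, rational data and $N<\infty$, the rule runs in time polynomial in $N$ and the length of the data. (One may take $\tau\le N$ in (5), which is then a linear program for a single pool. The nonzero $y_t$ solve a triangular linear system whose coefficients are expectations under deterministic stopping rules, so they have polynomial length.)

## TREATING THE GENERAL CASE

Now drop (3). For $x>0$, let $T(x)$ be the number of units with $w_t>x$. Draw $u$ uniformly from $[0,1)$ and put
$$x_k=e^{u-k},\qquad k=0,1,2,\dots.$$
Stage $k\ge1$ consists of the times $T(x_{k-1})\le t<T(x_k)$. At the start of each nonempty stage, the *staged rule* resets all prices to zero. It then applies the price rule to the undiscounted problem of supplying that stage from the pools as they stand.

**Theorem 2.** *For all weights satisfying (1), the expected cost of the staged rule is at most $2eV$. With the nonrandom levels $x_k=2^{-k}$, it is at most $8V$.*

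This covers growing or fluctuating demand, hyperbolic discounting and mixtures of geometric discount factors. Without uncertainty, more can be done.

**Theorem 3.** *Suppose costs are known and $N<\infty$. Let the $F_i$ and $w$ be step functions with rational values and binary-coded breakpoints, with infinite costs allowed. For every $0<\varepsilon\le1$, a policy of cost at most $(1+\varepsilon)V$ can be found in time $(n+1)^{O(\varepsilon^{-6})}$ times a polynomial in the length of the data.*

Neither the cost curves nor the demand path need have any particular shape. Two natural strengthenings of Theorem 3 are unlikely to hold.

**Theorem 4.** (a) *For known costs, an approximation scheme with running time $f(\varepsilon)$ times a fixed polynomial, with $f$ computable, would imply* FPT = W[1]. *This is so even if the discount factor is $1/2$ per period and only demand varies.*

(b) *Assume that for no $\gamma>0$ can 3SAT on $r$ variables be solved in time $O(2^{r^{1-\gamma}})$. Then, for finite-state Markovian pools, no polynomial-time algorithm approximates $V$ within a fixed factor below $60/59$. This is so even without discounting and with $N$ written in unary.*

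The best polynomial-time factors for Markovian pools are not determined here.

## THE BASIC FAIR PRICE PROPERTY

Theorem 1 rests on two facts about the prices (4). No policy can expect to pay less than the prices of the units it takes, and the price rule breaks even on each run of extraction. The argument combines Weber's fair charges [14] with the dual increments used for covering problems in [1, 2]. The new feature is the shape of the offer in (4), which allows log-concavity to control the loss.

Assume (3). For a pool and a fixed price schedule $p$ of the form (4), let
$$G(m)=\sup_{\tau\ge1}E\Big[\sum_{j<\tau}\alpha^j\{p(m+j)-F(m+j)\}\ \Big|\ X(m)\Big].$$
Call $H(m)=\max\{0,G(m)\}$ the pool's *surplus*. It is finite because discounted prices are summable. The optimal stopping equation is
$$G(m)=p(m)-F(m)+\alpha E[H(m+1)\mid X(m)]. \tag{8}$$

The denominators in (5) are bounded above and bounded away from zero. Hence, after an offer of size $y$ at time $t$, the value of $G$ for pool $i$ has the sign of $y-\Phi_i(t)$. If $y_t>0$, then $y_t\le\Phi_i(t)$ for every $i$, so every surplus is zero both before and after the offer. Thus
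$$\text{no offer changes the surplus of a pool at its present state.} \tag{9}$$

Fix a finite $T\le N$. In the rest of this section, $y_s$, $m_i(s)$ and $p^t$ always refer to the price rule. Other policies are run on the same realization of the chains.

**The lower bound.** The first claim is that
$$E\sum_{s<T}y_s\sum_{t\ge s}w_tv_t\le V. \tag{10}$$

Take any policy $\pi$ and any pool $i$. Let $\mathcal G_m$ be generated by $X_i(0),\dots,X_i(m)$, the complete paths of all other pools, and any random numbers used by $\pi$. Let $s(m)$ be the last time $s<T$ with $m_i(s)\le m$.

Up to and including its decision at $s(m)$, the price rule sees nothing outside $\mathcal G_m$. So the whole schedule $p_i^{s(m)}$ is $\mathcal G_m$-measurable. Later offers do not apply to unit $m$, which gives $p_i^{s(m)}(m)=p_i^{T-1}(m)$.

Let $H_m$ be the surplus at $(m,X_i(m))$ under $p_i^{s(m)}$. At the times $s(m)<s\le s(m+1)$, the pool stands at $m+1$. By (9), $H_{m+1}$ is therefore also the surplus at $m+1$ under the earlier schedule $p_i^{s(m)}$. In the same way, $H_0$ equals the surplus at zero prices, which is zero. Equation (8) now gives
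$$H_m+F_i(m)\ge p_i^{T-1}(m)+\alpha E[H_{m+1}\mid\mathcal G_m]. \tag{11}$$

Let $d_m=w_t$ if $\pi$ takes unit $m$ of pool $i$ at time $t$, and $d_m=0$ if it never does. Then $d_m$ is $\mathcal G_m$-measurable and $d_{m+1}\le\alpha d_m$. Multiply (11) by $d_m$ and take expectations. Induction on $M$, using only sums of nonnegative terms, yields
$$E\sum_{m<M}d_mF_i(m)\ge E\sum_{m<M}d_m\,p_i^{T-1}(m)+E\,d_MH_M.$$
Drop the last term, let $M\to\infty$, and sum over the pools. The expected cost of $\pi$ is thus at least the expected discounted price of its units.

It remains to bound those prices along each path. Fix $s<T$, and let $a_t$ be the coefficient of $y_s$ in the price of the unit that $\pi$ takes at time $t$. Among the first $M$ units of $\pi$, at least $M-s$ had not been taken by the price rule before time $s$. Suppose pool $i$ provides $q_i$ of these. Since $v$ is nonincreasing,
$$\sum_{t<M}a_t=\sum_i\sum_{q<q_i}v_{s+q}\ge\sum_{s\le t<M}v_t.$$
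Multiplying by $w_{M-1}-w_M$ and summing over $M$ gives $\sum_tw_ta_t\ge\sum_{t\ge s}w_tv_t$. This proves (10).

**The upper bound.** Put
$$b_{s,t}=\alpha^t\,v_{\lfloor(s+t)/2\rfloor}\,v_{\lceil(s+t)/2\rceil}.$$
The second claim is that the costs paid by the price rule satisfy
$$E\sum_{t<T}w_tc_t\le E\sum_{s<T}y_s\sum_{t\ge s}b_{s,t}. \tag{12}$$

Let $J_0=0$. Let $J_{t+1}$ be the surplus, at prices $p^t$, of the pool used at time $t$, just after that use. By induction, all other pools have zero surplus, and there are two cases at each time.

- If $J_t>0$, the pool just used is the only one with negative net implicit cost. It is used again, and $y_t=0$.
- If $J_t=0$, all net implicit costs are nonnegative. After the offer, the chosen pool has $G=0$ and the others have $G\le0$.

In both cases the induction continues, and the chosen pool has $G=J_t$. Writing $P_t$ for the price of the unit taken, (8) becomes
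$$J_t+c_t=P_t+\alpha E_tJ_{t+1}, \tag{13}$$
where $E_t$ conditions on the history at time $t$.

Let $r(t)$ be the last time $r\le t$ with $J_r=0$. This is the start of the current run. Put $D_t=\alpha^tv_{r(t)}$. Then $D_t\ge w_t$ and $\alpha D_tJ_{t+1}=D_{t+1}J_{t+1}$. Multiplying (13) by $D_t$ and summing gives
$$E\sum_{t<T}w_tc_t\le E\sum_{t<T}D_tc_t=E\Big[\sum_{t<T}D_tP_t+D_TJ_T\Big]. \tag{14}$$

Consider a time $t<T$, and let $r=r(t)$. All nonzero offers so far were made at times $s\le r$. Since any such offer, the pool in use has supplied at least $t-r$ units. Therefore
$$D_tP_t\le\sum_{s\le r}y_s\,\alpha^tv_rv_{s+t-r}\le\sum_{s\le t}y_sb_{s,t}.$$
The last step is log-concavity, since the two subscripts add up to $s+t$.

If $J_T>0$, it is at most the discounted sum of the prices that the last pool would receive if its run continued forever. The same estimate gives
$$D_TJ_T\le\sum_{s<T}y_s\sum_{t\ge T}b_{s,t}.$$
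Substituting these bounds in (14) proves (12).

## PROOF OF NEAR-OPTIMALITY

**Proof of Theorem 1.** Separating even and odd values of $t-s$ gives
$$\sum_{t\ge s}b_{s,t}\le(1+\alpha)\,\alpha^s\sum_{q\ge0}\alpha^{2q}v_{s+q}^2,
\qquad\text{while}\qquad
\sum_{t\ge s}w_tv_t=\alpha^s\sum_{q\ge0}\alpha^qv_{s+q}^2.$$
The ratio of the right sides is $(1+\alpha)E\alpha^Q$, where $\Pr(Q=q)$ is proportional to $\alpha^qv_{s+q}^2$.

Let $\theta=\beta^2/\alpha$. By (3), $\Pr(Q=q+1)\ge\theta\Pr(Q=q)$, and hence $\Pr(Q\ge q)\ge\theta^q$. Comparison with the geometric distribution gives $E\alpha^Q\le(1-\theta)/(1-\alpha\theta)$, so the ratio is at most $\rho$. By (10) and (12), the first $T$ units have expected discounted cost at most $\rho V$. Let $T$ increase to $N$. ∎

**Proof of Theorem 2.** Randomly shifted geometric stages are a standard device; compare [3]. Take any policy $\pi$ of finite cost, and let $U(T)$ be the expected undiscounted cost of its first $T$ units. Its expected discounted cost is
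$$\int_0^1U(T(x))\,dx. \tag{15}$$

At the start of stage $k$, one could replay $\pi$ from its beginning, using recorded outcomes for units already extracted and paying only for new ones. The first $T(x_k)$ units of $\pi$ contain enough new units to fill the stage. Apply Theorem 1 conditionally on the history. The expected undiscounted cost of the stage is then at most $2U(T(x_k))$.

All weights in the stage are at most $x_{k-1}$, so the total cost is at most
$$2\sum_{k\ge1}x_{k-1}U(T(x_k)). \tag{16}$$
For $x_k=e^{u-k}$, the average of (16) over $u$ is $2e$ times (15). For $x_k=2^{-k}$, use $x_{k-1}=4(x_k-x_{k+1})$ and the monotonicity of $U(T(x))$ to obtain the factor 8. ∎

**Proof of Theorem 3.** The problem is split by scales of expenditure, following an idea of Sitters [13]. Each piece has a retirement option like Whittle's [16], and is solved by enumeration and rounding in the manner of Frieze and Clarke [4]. Take $\varepsilon$ rational and put
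$$\delta=\varepsilon/8,\qquad \gamma=(1+\delta)^2,\qquad L=\lceil16/\varepsilon\rceil,\qquad \eta=2^{-L}/6.$$

*One phase.* Suppose $Q<N$ units have been taken. Given a fee $B$, the phase problem is to continue to some total $Q'\le N$, minimizing the discounted extraction cost plus $Bw_{Q'}$. Let $R$ be the minimum. The first step is to find a solution of value at most
$$\gamma R+3\eta Bw_Q. \tag{17}$$

Rescale so that $w_Q=1$. Let $C_i(q)$ be the undiscounted cost of the next $q$ units of pool $i$. Represent stopping by an extra pool 0, with $C_0(0)=0$ and $C_0(q)=B$ for $q\ge1$.

Let $\theta=1/(1+\delta)$, and let $K$ be the least integer with $\theta^K\le\eta$. For $1\le\ell\le K$, let $T_\ell$ count the remaining units of weight above $\theta^\ell$. Set $\lambda_\ell=\theta^{\ell-1}-\theta^\ell$ for $\ell<K$, and $\lambda_K=\theta^{K-1}>\eta$. These numbers sum to one.

A *plan* for pool $i$ is a sequence of integers $0\le q_{i1}\le\dots\le q_{iK}\le T_K$. Consider the problem of choosing plans to
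$$\text{minimize }\sum_{i=0}^n\sum_{\ell=1}^K\lambda_\ell C_i(q_{i\ell})\quad\text{subject to}\quad\sum_iq_{i\ell}\ge T_\ell\ \text{ for all }\ell. \tag{18}$$
For $s<T_K$, the sum of the $\lambda_\ell$ with $s<T_\ell$ lies between $w_{Q+s}$ and $(1+\delta)w_{Q+s}$. So the minimum $I$ of (18) is at most $(1+\delta)R$. Using pool 0 alone shows that $I\le B$ as well.

Conversely, feasible plans can be carried out layer by layer, in the order $\ell=1,\dots,K$. Stop at the first use of pool 0, or else after $T_K$ units. The resulting cost and fee exceed the value in (18) by at most $\eta B$.

In an optimum of (18), every $C_i(q_{i\ell})$ is at most $B/\eta$. Round it up to a multiple of $\eta B/(n+1)$, and replace $q_{i\ell}$ by the largest quantity, at most $T_K$, that this sum will buy. The result is feasible and has value $I'\le I+\eta B$. It uses one of at most $((n+1)/\eta^2+2)^K$ computable plans for each pool.

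Let $h=\lceil2K/\delta\rceil$. By enumeration, guess the $h$ most expensive plans in this solution, together with their pools. (If there are at most $h$ pools, guess everything.) Restrict the other pools to plans costing no more than the cheapest guessed plan, hence at most $I'/h$. Solve the linear program in which each of these pools may mix its plans.

This program has one constraint for each pool and $K$ further constraints. In a basic optimal solution, the pools that mix therefore use at most $2K$ plans altogether. Give each such pool the coordinatewise maximum of its plans. This preserves feasibility and adds at most $2KI'/h\le\delta I'$. The solution obtained for the phase has value at most $(1+\delta)(I+\eta B)+\eta B$, which proves (17).

*Joining the phases.* Measure money so that all finite costs are integers. First take free units for as long as any are available, reaching a total $Q_0$. Fix $u\in\{0,\dots,L-1\}$ and put
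$$A_k=2^{u+(k-1)L},\qquad B_k=2\gamma A_k\qquad(k\ge0).$$
For $k=1,2,\dots$, carry out the above solution with fee $B_k$, until demand is met. The fees are never actually paid. Let $Q_k$ be the total reached and $Z_k$ the discounted extraction cost in phase $k$.

Take an optimal policy. Let $t(x)$ be the number of units it completes with undiscounted spending at most $x$, and put $g(x)=w_{t(x)}$. Then $g$ is nonincreasing and $\int_0^\infty g=V$. Also $w_{Q_0}\le g(A_0)$, because $A_0<1$.

One solution of phase $k$ replays the first $t(A_k)$ units of this policy, skips those already taken, and stops. Unit $t$ of the replay, if it is new, is bought no earlier than time $\max\{t,Q_{k-1}\}$. Hence the minimum for the phase is at most
$$A_{k-1}w_{Q_{k-1}}+\int_{A_{k-1}}^{A_k}g+B_kg(A_k).$$
Since $3\eta B_k=\gamma A_{k-1}$, the bound (17) gives
$$Z_k+B_kw_{Q_k}\le B_{k-1}w_{Q_{k-1}}+\gamma\int_{A_{k-1}}^{A_k}g+\gamma B_kg(A_k).$$
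Summing over the phases,
$$\sum_{j\le k}Z_j+B_kw_{Q_k}\le\gamma V+2\gamma^2\sum_{j\ge0}A_jg(A_j). \tag{19}$$

Now $\sum_{j\in\mathbb Z}2^jg(2^j)\le2V$. For every $u$, the right side of (19) is thus $O(V)$. Demand is met once $B_kw_{N-1}$ exceeds this bound, which takes polynomially many phases.

For some $u$, the last sum in (19) is at most $2V/L$. The best of the $L$ policies therefore costs at most $(\gamma+4\gamma^2/L)V\le(1+\varepsilon)V$. The running time follows from $K=O(\varepsilon^{-2})$, $h=O(\varepsilon^{-3})$ and $\log(1/\eta)=O(\varepsilon^{-1})$. ∎

## THE LIMITS OF ACCURACY

**Proof of Theorem 4(a).** The obstacle resembles the one for two-dimensional knapsack [8]. Start from the W[1]-hard problem of finding a clique of size $\kappa\ge3$ in a graph on $\{1,\dots,\nu\}$. It is first encoded by vectors in a standard way.

For each pair $e\subset\{1,\dots,\kappa\}$, create one vector for every assignment of two adjacent vertices to the elements of $e$. There are two kinds of coordinate.

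- Each $e$ has a coordinate with target 1. Its own vectors have entry 1 there.
- Each ordered pair $(e,e')$ sharing exactly one element has a coordinate with target $\nu$. A vector of $e$ enters the vertex it assigns to the shared element. A vector of $e'$ enters $\nu$ minus its vertex.

All other entries are zero. Let $b$ be the target vector, $d$ its dimension and $k=\binom\kappa2$. Any $k$ vectors with sum at least $b$ include one for each $e$ and agree on shared elements. So such vectors exist exactly when the clique does.

Put $U=k\nu+1$, $P=k(d+1)U$ and $S=kd^2+1$. Each vector $a$ becomes a pool of $d$ blocks, with only the first unit of a block having a cost. The first $\ell\ge1$ blocks hold $P+\ell U+a_\ell$ units and cost $S+\ell^2$ in all. There are $d$ periods, and cumulative demand through period $\ell$ is $k(P+\ell U)+b_\ell$.

Consider undiscounted spending through period $\ell$. Fewer than $k$ pools cannot meet demand, and opening more than $k$ costs more than $k(S+\ell^2)$. If exactly $k$ pools are entered, to depths $\ell_1,\dots,\ell_k$, then $U>k\nu$ forces $\sum_j\ell_j\ge k\ell$. By strict convexity, spending is at least $k(S+\ell^2)$. Equality requires every $\ell_j=\ell$, and requires the $k$ vectors to reach the target $b_\ell$.

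Opened pools remain opened. Equality in every period therefore requires a single set of $k$ vectors with sum at least $b$. Such a set also attains equality, by extraction layer by layer.

With discount factor $1/2$, the objective is an average of these $d$ integer totals, with weights at least $2^{-d}$. Accuracy $\varepsilon<2^{-d}/[k(S+d^2)]$ thus decides the clique problem. This accuracy depends on $\kappa$ alone. ∎

**Proof of Theorem 4(b).** Manurangsi [10, Theorem 1] proves the following under the stated hypothesis, which he calls Almost-ETH. Given a graph on $\nu$ vertices and an integer $k$, no polynomial-time algorithm distinguishes these two cases:

- the graph has a $k$-clique;
- every $k$ vertices span at most $\zeta\binom k2$ edges, where $\zeta=2^{-\sqrt{\log_2\nu}}$.

Assume $k\ge2$. Fix a large integer $L$, and put
$$m=L\nu^{10},\qquad J=Lk^2\nu^{18},\qquad B=4\nu^2J+1.$$

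*The pools.* Each vertex has $m$ left pools and $m$ right pools. The first unit of a pool is a *survey*, costing $4/(Lmk)$. It reveals a partner vertex and a number $z\in\{1,\dots,J\}$, independent and uniform. A left pool of $u$ with partner $u'$ receives the triple $(u,u',z)$. So does a right pool of $u'$ with partner $u$.

Give each combination of side and triple a label $a\in\{1,\dots,2\nu^2J\}$. Labels are distinct, except that the two sides of $(u,u',z)$ share a label when $u$ and $u'$ are adjacent. A left and a right pool with the same label form a *match*.

After the survey, quantities are counted in lots of $2m\nu+1$ units. All surveys together yield less than one lot. A pool can be *opened* and then *deepened*, each charge falling on the first unit concerned.

| | Cost to open | Lots when opened | Cost to deepen | Total lots when deepened |
|---|---|---|---|---|
| Left | 2 | $3B+a$ | $Y$ | $4B-a$ |
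| Right | 1 | $a$ | $Y$ | $B-a$ |

Each pool has its own independent $Y$, uniform on $\{0,\tfrac12,1\}$ and revealed on opening. Any further unit costs 4. Demand is $4B$ lots, undiscounted. The instance has polynomial size.

Meeting demand at a cost below 4 requires opening exactly one left and one right pool, and deepening at least one of them. If they match, either one may be deepened. Otherwise the one with the smaller label must be deepened.

*If there is a clique.* Survey all $2mk$ of its pools, at cost $8/L$. The number of matches has mean
$$\mu=k(k-1)m^2/(\nu^2J)\ge L/2.$$
Potential matches with no pool in common are independent. Among ordered pairs sharing one pool, at most $2k(k-1)m^3$ can occur together, each with probability $1/(\nu^3J^2)$. The variance is thus at most $\mu+2\mu m/(\nu J)\le3\mu$. By Chebyshev's inequality, the probability of no match is at most $6/L$.

If there is a match, open both pools and deepen the cheaper, at expected cost $3+5/18$. Otherwise open two left pools, at cost 4. Hence
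$$V\le59/18+14/L. \tag{20}$$

*If all $k$-sets are sparse.* Take any policy. Let $Y^*$ be the deepening cost of whichever of its first two opened pools has the smaller label, choosing the first in a tie. Set $Y^*=1$ if fewer than two are opened. Both labels are known before the second $Y$ is seen, so
$$EY^*\ge E\min\{Y,\tfrac12\}=\tfrac13.$$
Let $\mathcal M$ be the event that the first $Lmk$ surveys contain a match. That many surveys already cost 4. The policy therefore always pays at least $3+Y^*-1_{\mathcal M}$, and it remains to show that $\Pr(\mathcal M)$ is small.

Identical pools may be assumed to be surveyed in a fixed order. Call the draws *regular* if, for every side, vertex, partner and $x\le m$, at most $x/\nu+\nu^6$ of the first $x$ pools draw that partner. Kolmogorov's inequality and a union bound show that regularity fails with probability at most $2L/\nu$.

Let $x_u$ and $x'_u$ count the left and right pools of $u$ among the first $Lmk$ surveys. While the observed draws are regular, a left survey at $u$ creates a match with conditional probability at most
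$$\frac1{\nu J}\sum_{u'\sim u}\Big(\frac{x'_{u'}}{\nu}+\nu^6\Big).$$
The same holds on the right. Along every path, the sum of these conditional probabilities is at most
$$\frac{2}{\nu^2J}\sum_{u\sim u'}x_ux'_{u'}+\frac{Lmk\nu^6}{J}, \tag{21}$$
where the sum is over ordered adjacent pairs.

To bound that sum, form a random set $W$ by including each $u$ independently with probability $\max\{x_u,x'_u\}/(Lm)$. These probabilities total at most $k$, so $E[|W|(|W|-1)]\le k^2$. Any set $W$ contains at most $\zeta[k^2+|W|(|W|-1)]$ ordered adjacent pairs. (Enlarge $W$ to a $k$-set if it is small, and average over its $k$-subsets otherwise.) Taking expectations gives
$$\sum_{u\sim u'}x_ux'_{u'}\le2\zeta L^2m^2k^2.$$
By (21),
$$\Pr(\mathcal M)\le2L/\nu+4\zeta L^3+L/\nu^2.$$
This tends to zero as $\nu\to\infty$, uniformly over policies. Thus $V\ge10/3-o(1)$.

Comparing with (20) and taking $L$ large gives every factor below $60/59$. ∎

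(The statement concerns the value $V$. A polynomial-time policy with such a guarantee could be simulated to separate the two cases, so it is excluded by the randomized form of the same hypothesis.)
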